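# How Much Must a Size Constraint Rule Know?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Backward Conformal Prediction, a *size constraint rule* sets the size of each prediction set, typically by binning an entropy. We ask how much is lost by reading the size from $d$ numbers, and which numbers should be used. The *price* of a summary of the label distribution is the factor by which the average size must grow to reach twice the oracle's miscoverage, plus a tolerance $\varepsilon$. For large label spaces, a constant size has price of order $1/\varepsilon$, and Shannon entropy saves at most a logarithmic factor. The best $d$ continuous statistics have price of order $\varepsilon^{-1/(2d+1)}$ if they are tuned to the size budget, and $\varepsilon^{-1/(d+1)}$ if they must serve all budgets. In the latter case, no fixed number of generalized entropies improves on the order $1/\varepsilon$. The optimal rates follow from a min–max theorem that characterizes all attainable prices up to universal constants. It implies that every continuous uncertainty measure is matched, at all budgets and tolerances simultaneously, by an analogue of Hirsch's $h$-index. We also determine the price of using the labels of $m$ nearest neighbors.

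## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns a score function into prediction sets with prescribed coverage. Backward Conformal Prediction (Gauthier et al., 2025) prescribes the size instead. Given calibration data and a test feature, a size constraint rule $\mathcal T$ says how many labels may be returned, and an e-variable supplies a data-dependent miscoverage level $\tilde\alpha$.

The existing theory takes $\mathcal T$ as given and studies the reported level. The coverage actually obtained, however, depends on how well $\mathcal T$ distributes size between easy and hard inputs. Gauthier et al. use the rule $\mathcal T=b(H)$, where $H$ is the entropy of the labels near the test feature and $b$ is a binning function. Liu et al. (2026) use this rule and a version based on the softmax entropy. Both compress a distribution over $K$ labels into one number before choosing a size. This paper studies the cost of that compression.

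Let $P$ be the sorted vector of conditional label probabilities at the test feature. It takes values in
$$\Delta=\Big\{p\in\mathbb R^K: p_1\ge\dots\ge p_K\ge0,\ \textstyle\sum_i p_i=1\Big\},$$
and we call its law the *population*. Returning the $k$ most probable labels gives conditional miscoverage $t_p(k):=\sum_{i>k}p_i$. Write $[K]=\{1,\dots,K\}$. An oracle that sees $P$ and has an average size budget $B$ achieves
$$\alpha^*(B):=\min\big\{\mathbb E[t_P(\mathcal T)]:\ \mathcal T\in[K],\ \mathbb E[\mathcal T]\le B\big\},$$
where randomized rules are allowed.

**Definition 1.1 (Price of a summary).** A *summary* of dimension $d\ge0$ is a continuous map $U:\Delta\to\mathbb R^d$. For $B\in[2,K]$ and $\varepsilon\in(0,1)$, its *price* $\rho(U;B,\varepsilon)$ is the infimum of all $\rho\ge1$ such that every population admits a possibly randomized rule $\mathcal T=b(U(P))\in[K]$ with
$$\mathbb E[\mathcal T]\le\rho B\qquad\text{and}\qquad \mathbb E[t_P(\mathcal T)]\le2\alpha^*(B)+\varepsilon. \tag{1}$$

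The map $b$ may be tailored to the population, so a high price cannot be repaired by better bins or by more calibration data. Continuity excludes encodings of all of $p$ in the digits of one number.

For large $K$, our results are as follows, up to universal constants.

| What the rule sees | Price |
|---|---|
| Nothing | $1/\varepsilon$ |
| Shannon entropy | at least $1/(\varepsilon\log(2/\varepsilon))$ |
| Any $d$ generalized entropies, used for all budgets | $1/\varepsilon$ |
| The best $d$ numbers, used for all budgets | $\varepsilon^{-1/(d+1)}$ |
| The best $d$ numbers, tuned to the budget | $\varepsilon^{-1/(2d+1)}$ |
| The labels of $m$ nearest neighbors, in the large-sample limit | $1+1/(m\varepsilon)$ |

The main result, Theorem 3.3, goes beyond these rates. For any collection of desired prices, it identifies the required dimension as the length of a longest chain of rectangles in the plane. Appendix A discusses related work.

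**A diagnostic example.** One patient has 64 equally likely diagnoses. Another has one diagnosis of probability $1/2$ and 1024 equally likely alternatives. Both distributions have entropy 6 bits, so an entropy rule treats them alike. Yet 50% coverage takes 32 labels for the first patient and one for the second, while 90% coverage takes 58 and 821. Every low-dimensional summary confuses some pairs of patients. The question is how harmless these confusions can be made.

## 2 Method

### 2.1 From size rules to coverage

For a positive score $S$ and calibration data $\{(X_i,Y_i)\}_{i=1}^n$, Backward Conformal Prediction returns $\{y:\mathbf E_y<1/\tilde\alpha\}$, where
$$\mathbf E_y=\frac{(n+1)\,S(X_{\rm test},y)}{\sum_{i=1}^nS(X_i,Y_i)+S(X_{\rm test},y)}$$
and $\tilde\alpha$ is the smallest level at which this set has at most $\mathcal T$ elements. The ratio $\mathbf E_y$ increases with $S(X_{\rm test},y)$. Hence, when the scores are distinct and the constraint is feasible, the set consists of the $\mathcal T$ best-scoring labels. We study the true miscoverage of this top-$\mathcal T$ set, so no approximation involving $\mathbb E[\tilde\alpha]$ is needed.

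Until Section 4.2, the score orders the labels by conditional probability and the summary is evaluated on the true vector $P$. This separates the cost of compression from model error.

### 2.2 Crossing indices

Extend $t_p$ to $[0,K]$ by linear interpolation. It is strictly decreasing until it reaches zero.

**Definition 2.1 (Crossing index).** Let $g:[0,K]\to[-1,1]$ be continuous and nondecreasing, with $g(K)>0$ and at most one zero. The *crossing index* $h_g(p)$ is the solution $s$ of $t_p(s)=g(s)$.

A solution exists by the intermediate value theorem. It is unique, since two solutions would force $t_p=g=0$ between them. The bounded map $h_g$ has a closed graph, so it is continuous. A constant $g$ gives a quantile of the rank of the true label. A line through the origin gives an analogue of the index of Hirsch (2005).

### 2.3 Soft counts

When the budget is known, a simple explicit summary is available. For $\lambda\in(0,1]$, define the *soft count*
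$$N_\lambda(p):=\sum_{i=1}^K\min\{1,p_i/\lambda\}=\min_{k\in\{0,\dots,K\}}\{k+t_p(k)/\lambda\}. \tag{2}$$
The quantity $\lambda N_\lambda$ is the Bayes risk of the size-penalized loss of Ha (1997).

> **Algorithm 1: Soft-count size rule**
>
> **Input:** budget $B$, tolerance $\varepsilon$, dimension $d\ge1$, parameter $\lambda\in(0,1]$.
>
> 1. Set $r=\varepsilon^{-1/(2d+1)}$ and $\lambda_j=r^{-2j}/B$ for $j=1,\dots,d$.
> 2. Compute the summary $(N_{\lambda_1}(P),\dots,N_{\lambda_d}(P))$.
> 3. Return the size $\mathcal T_\lambda=\big\lfloor\min\{K,\ 1/\lambda,\ \min_j\max(1,\lambda_j/\lambda)\,N_{\lambda_j}(P)\}\big\rfloor$.

For $d=1$, the algorithm replaces entropy by the single number $\sum_i\min\{1,B\varepsilon^{-2/3}p_i\}$.

## 3 Theoretical analysis

Throughout, we write
$$\lambda^*:=\max\{\alpha^*(B),\varepsilon\}/B.$$

### 3.1 Optimal prices

We start with three standard situations, which differ in what is known when the summary is chosen.

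**Theorem 3.1.** *Let $K\ge2$ and $d\ge0$, and let $U$ range over summaries of dimension $d$. Each quantity below lies between $M/256$ and $120M$:*

*(a) $\inf_U\rho(U;B,\varepsilon)$, with $M=\min\{(K/B)^{1/(d+1)},\ \varepsilon^{-1/(2d+1)}\}$;*

*(b) $\inf_U\sup_B\rho(U;B,\varepsilon)$, with $M=\min\{K,1/\varepsilon\}^{1/(d+1)}$;*

*(c) $\inf_U\sup_{B,\varepsilon}\rho(U;B,\varepsilon)$, with $M=K^{1/(d+1)}$.*

For large $K$, one well-chosen number reduces the price from $1/\varepsilon$ to its cube root, and knowing the budget is worth a doubling of the dimension. The constants do not depend on $d$. A bounded price therefore requires, and is achieved by, a dimension of order $\log(1/\varepsilon)$.

The soft counts attain the rate in $\varepsilon$ of part (a) with a small constant.

**Proposition 3.2.** *For every population, Algorithm 1 with $\lambda=\lambda^*$ satisfies (1) with $\rho=2\varepsilon^{-1/(2d+1)}$.*

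The size $\mathcal T_\lambda$ is nonincreasing in $\lambda$, so every $\lambda\le\lambda^*$ inherits the miscoverage bound. One can therefore lower $\lambda$ as far as the enlarged budget allows, without knowing $\alpha^*(B)$.

### 3.2 General case

A practitioner may want different prices at different budgets and tolerances. A *requirement* is a triple $(B,\varepsilon,R)$, where the integer $R\ge2$ is the desired order of the price. The *boxes* of this requirement are the rectangles
$$[k,Rk]\times\Big[\frac{\tau}{16R},\,\tau\Big],\qquad k\in\mathbb N,\quad \frac B2\le k\le\frac KR,\quad \frac{16\varepsilon Rk}{B}\le\tau\le1, \tag{3}$$
in the (size, miscoverage) plane. Informally, confusing a tail curve that passes below a box with one that passes above it costs a factor $R$.

A box *precedes* another if it lies to its upper left. That is, its right edge is at most the other's left edge, and its bottom is at least the other's top. This is a strict partial order, and chains have at most $\log_2K$ elements. For a set $\Theta$ of requirements, let $L(\Theta)$ be the largest number of boxes in a chain formed from boxes of members of $\Theta$.

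**Theorem 3.3.** *Let $\Theta$ be any set of requirements.*

*(i) There is a summary $V$, consisting of $L(\Theta)$ crossing indices, such that $\rho(V;B,\varepsilon)\le40R$ for all $(B,\varepsilon,R)\in\Theta$.*

*(ii) Every summary $U$ of dimension $d<L(\Theta)$ has $\rho(U;B,\varepsilon)\ge R/8$ for some $(B,\varepsilon,R)\in\Theta$.*

The proof has two parts. A tail curve can be moved independently in each box of a chain, so the Borsuk–Ulam theorem forces any summary of lower dimension to confuse some pair. Conversely, the boxes split into $L(\Theta)$ antichains, as in Mirsky's theorem, and one nondecreasing curve meets all the boxes of an antichain. All proofs are in Appendix B.

The theorem shows that, up to a constant, there is no reason to look beyond crossing indices.

**Corollary 3.4.** *For every summary $U$ of dimension $d$, there is a summary $V$ consisting of at most $d$ crossing indices such that*
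$$\rho(V;B,\varepsilon)\le360\,\rho(U;B,\varepsilon)\qquad\text{for all }B\text{ and }\varepsilon.$$

It also settles questions of adaptation. By Theorem 3.1(b), one number achieves price $O(\varepsilon^{-1/2})$ at a given tolerance. Achieving this at all tolerances takes more.

**Corollary 3.5.** *Fix $A\ge80$. The least dimension of a summary with $\rho(U;B,\varepsilon)\le A\varepsilon^{-1/2}$ for all $B$ and $\varepsilon$ is $\log_2\log K+O_A(1)$.*

## 4 Entropy and nearest neighbors

We now examine the two ingredients of the adaptive rule of Gauthier et al.

### 4.1 Entropy

Call a summary *additive* if $U(p)=\sum_i\phi(p_i)$ for a continuous $\phi:[0,1]\to\mathbb R^d$. Any finite list of Shannon, Gini, Tsallis and Rényi entropies of finite positive orders is a function of an additive summary, and so has at least its price.

**Theorem 4.1.** *(a) For all $K$, $B$ and $\varepsilon$, Shannon entropy $H$ satisfies*
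$$\rho(H;B,\varepsilon)\ge\frac1{256}\min\Big\{\frac KB,\ \frac1{\varepsilon\log_2(2/\varepsilon)}\Big\}.$$

*(b) For all $d$ and $\varepsilon$ there is $K_0$ such that, for $K\ge K_0$, every additive summary $U$ of dimension $d$ satisfies*
$$\sup_B\rho(U;B,\varepsilon)\ge\frac1{256\,\varepsilon}.$$

By Theorem 3.1 with $d=0$, ignoring the input has price of order $\min\{K/B,1/\varepsilon\}$. Part (a) thus leaves entropy a worst-case gain of at most a logarithmic factor. The population used in its proof has $\alpha^*(B)=0$, so the factor 2 in (1) plays no role there.

**Remark 4.2.** Soft counts are additive. Additive summaries can therefore attain the optimal rate for one budget, although no fixed number of them improves on a constant size across all budgets. A single crossing index does.

### 4.2 Nearest neighbors

We now allow an arbitrary score. Let $p_k(x)$ be the conditional probability that the true label has rank $k$, and let $P=p(X_{\rm test})$, which need not be sorted. The oracle $\alpha^*(B)$ is defined as before, so it is the best size rule for this score.

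Suppose the rule sees only ranks $Z_1,\dots,Z_m$ that, together with the test rank $Z_0$, are i.i.d. with law $P$ given $X_{\rm test}$. Define the price $\rho_m(B,\varepsilon)$ by (1), with $\mathcal T=b(Z_1,\dots,Z_m)$.

**Theorem 4.3.** *For all $m\ge1$,*
$$\frac1{128}\min\Big\{\frac KB,\frac1{m\varepsilon}\Big\}\le\rho_m(B,\varepsilon)\le\min\Big\{\frac KB,\ 2+\frac1{(m+1)\varepsilon}\Big\}.$$
*The second term of the upper bound is achieved by the smallest $s\in[K]$ such that*
$$\hat t(s):=\frac{1+\#\{i\in[m]:Z_i>s\}}{m+1}\le\lambda^*s, \tag{4}$$
*with $\mathcal T=K$ if there is no such $s$.*

Thus $1/\varepsilon$ neighbors suffice to come within a factor 3 of the oracle's size. For large $K$, this order is necessary for any bounded price.

**Remark 4.4.** This model is the large-sample limit of nearest neighbors, as in Cover and Hart (1967). Let the data be i.i.d., with Euclidean features having a density, and let $X_{(i)}$ be the $i$th nearest calibration feature. The total variation distance between the actual ranks and the model is at most $\sum_{i\le m}\mathbb E\|p(X_{(i)})-p(X_{\rm test})\|_1$. For fixed $m$, this tends to zero as $n\to\infty$, because $\mathbb E|f(X_{(i)})-f(X_{\rm test})|\to0$ for every integrable $f$ (Devroye et al., 1996, Lemma 5.4).

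## 5 Conclusion

We characterized, up to universal constants, what a size constraint rule can achieve from a continuous summary of given dimension. In the worst case, entropy is nearly useless for this task. Crossing indices match every competitor, and soft counts give an explicit rule when the budget is known.

These are worst-case results with unoptimized constants. The lower bounds concern large label spaces, and they do not conflict with good performance of entropy on ten-class benchmarks. We have not analyzed the sampling error in tuning $\lambda$, nor the coverage lost when no increase of the budget is allowed. Both are natural next questions, as is an empirical comparison on large label spaces.

## A Further related work

Later work on Backward Conformal Prediction tightens the reported level (Liu et al., 2026) and treats covariate shift (Meghrazi and Li, 2026). Our question concerns the size rule itself.

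The oracle thresholds the conditional probabilities (Ha, 1997; Denis and Hebiri, 2017; Sadinle et al., 2019). The closest earlier comparison is that of Lorieul et al. (2021), who characterize when this oracle beats a constant size and bound its gain from below. In our terms, they compare no information with full information, whereas we treat the dimensions in between. Cortes et al. (2024) learn a size selector from the features.

It is well known in one-shot information theory that Shannon entropy does not determine the size of a high-probability set, which motivates smooth entropies (Renner and Wolf, 2004). Correia et al. (2024) bound conditional entropy by set size and coverage. Zhang and Bates (2026) study generalized entropies tailored to set-valued prediction and relate them to Shannon information. We do not claim the soft count as a new quantity. What is new is its optimality among continuous summaries, together with the characterization in Theorem 3.3 and the lower bound for all additive summaries.

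Using the Borsuk–Ulam theorem against continuous encodings is standard in the theory of nonlinear widths (DeVore et al., 1989). The decomposition of an order into antichains by height is due to Mirsky (1971). Elicitation complexity (Frongillo and Kash, 2021) also counts the dimension of an intermediate statistic, but for exact recovery of a property.

## B Proofs

Let $u_k\in\Delta$ be the uniform distribution on the first $k$ labels, so that $t_{u_k}(s)=(1-s/k)_+$. Let $\mathcal T^*$ attain $\alpha^*=\alpha^*(B)$. It exists by weak compactness of the set of feasible joint laws of $(P,\mathcal T)$. We repeatedly use
$$\alpha^*/\lambda^*\le B,\qquad \alpha^*+\lambda^*B\le2\alpha^*+\varepsilon,\qquad \varepsilon\le\lambda^*B\le1. \tag{5}$$

### B.1 Two lemmas on boxes

The first lemma shows that confusing one pair of distributions is enough to raise the price.

**Lemma B.1.** *Let $[k,Rk]\times[\tau',\tau]$ be a box of $(B,\varepsilon,R)$. Suppose that $p,q\in\Delta$ satisfy $U(p)=U(q)$ and*
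$$t_q(k)\le\tau',\qquad t_p(Rk)\le\tau',\qquad t_p(s)\ge\tau\Big(1-\frac{s}{Rk}\Big)\quad\text{for all }s\in[K].$$
*Then $\rho(U;B,\varepsilon)\ge R/8$.*

*Proof.* Let $P=q$ with probability $B/(4k)\le1/2$, let $P=p$ with probability $B/(4Rk)\le1/4$, and let $P=u_1$ otherwise. Put $\theta=B\tau/(4Rk)$.

Assigning the sizes $k$, $Rk$ and $1$ to these three cases costs at most $B/2+1\le B$. Since $\tau'=\tau/(16R)$,
$$\alpha^*\le\frac\theta{16}\Big(1+\frac1R\Big)\le\frac{3\theta}{32}.$$
By (3), $\varepsilon\le\theta/4$. Hence $2\alpha^*+\varepsilon<\theta/2$.

A rule based on $U$ has the same mean size $\bar s$ on $p$ and on $q$. The contribution of $p$ to its miscoverage is at least $\theta(1-\bar s/(Rk))$, so (1) forces $\bar s\ge Rk/2$. The contribution of $q$ to its mean size is then at least $\frac B{4k}\cdot\frac{Rk}2=\frac{RB}8$. ∎

The second lemma shows that boxes are the only obstruction.

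**Lemma B.2.** *Let $V=(h_{g_1},\dots,h_{g_d})$. If every box of $(B,\varepsilon,R)$ meets the graph of some $g_j$, then $\rho(V;B,\varepsilon)\le40R$.*

*Proof.* Fix a population, write $\lambda=\lambda^*$, and define
$$\kappa(p):=\min\{s\in[K]:t_p(s)\le\lambda s\}.$$
For every $k\in[K]$,
$$t_p(\kappa(p))\le t_p(k)+\lambda k,\qquad \kappa(p)\le k+t_p(k)/\lambda. \tag{6}$$
The first inequality follows by treating $\kappa(p)\ge k$ and $\kappa(p)<k$ separately. For the second, the integer $s=\max\{k,\lceil t_p(k)/\lambda\rceil\}$ is at most $k+t_p(k)/\lambda$, and either $s>K$ or $t_p(s)\le\lambda s$. Taking $k=\mathcal T^*$ and using (5) gives
$$\mathbb E[t_P(\kappa(P))]\le2\alpha^*+\varepsilon,\qquad\mathbb E[\kappa(P)]\le2B. \tag{7}$$

We claim that $V(p)=V(q)$ implies $\kappa(p)\le16Rk$, where now $k=\max\{\kappa(q),\lceil B/2\rceil\}$. Suppose not. Then $16Rk<\kappa(p)\le K$, so
$$\tau:=16R\lambda k<t_p(16Rk)\le1.$$
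Since $\lambda\ge\varepsilon/B$, the rectangle $[k,Rk]\times[\lambda k,\tau]$ is a box of $(B,\varepsilon,R)$. It therefore contains a point $(s,g_j(s))$, and
$$t_q(s)\le\lambda k\le g_j(s)\le\tau<t_p(s).$$
Thus $h_{g_j}(q)\le s<h_{g_j}(p)$, a contradiction.

On the range of $V$, define $b(v)=\max\{\kappa(p):V(p)=v\}$. This map is Borel, because $\{b>s\}$ is the continuous image of the $\sigma$-compact set $\{p:t_p(s)>\lambda s\}$. By the claim,
$$\kappa(P)\le b(V(P))\le16R\,\big(\kappa(P)+B/2\big).$$
Together with (7), this gives (1) with $\rho=40R$. ∎

### B.2 General case

**Proof of Theorem 3.3(i).** The *height* of a box is the largest number of boxes in a chain ending with it. Let $\mathcal A_j$ be the set of boxes of height $j$, for $j=1,\dots,L(\Theta)$. No box of $\mathcal A_j$ precedes another.

For $i\in\{0,\dots,K\}$, let $\gamma_j(i)$ be the infimum of the tops of the boxes in $\mathcal A_j$ whose left edge is at least $i$, with $\inf\varnothing=1$. Then $\gamma_j$ is nondecreasing and $\gamma_j(K)=1$. Set $g_j(i)=\gamma_j(i)$ if $\gamma_j(i)>0$ and $g_j(i)=-1$ otherwise, and interpolate linearly. This function satisfies the conditions of Definition 2.1.

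Take $[k,\ell]\times[\tau',\tau]\in\mathcal A_j$. By construction, $g_j(k)\le\tau$. Every box of $\mathcal A_j$ with left edge at least $\ell$ has top greater than $\tau'$, since otherwise our box would precede it. Hence $g_j(\ell)\ge\tau'$. By continuity, the graph of $g_j$ meets the box. Lemma B.2 now applies to every requirement in $\Theta$. ∎

**Proof of Theorem 3.3(ii).** Take a chain of boxes $[k_j,\ell_j]\times[\tau_j',\tau_j]$, $j=1,\dots,d+1$, and let $Q=\prod_{j}[\tau_j',\tau_j]$. For $w\in Q$, put $w_0=1$, $w_{d+2}=0$ and $\ell_0=1$, and define
$$p_w:=\sum_{j=0}^{d+1}(w_j-w_{j+1})\,u_{\ell_j}.$$
The chain property makes the weights nonnegative, so $p_w\in\Delta$. It also gives $\ell_{j-1}\le k_j$. The components with index at least $j$ have total weight $w_j$, and therefore
$$t_{p_w}(k_j)\le w_j,\qquad t_{p_w}(\ell_j)\le w_{j+1}\le\tau_j',\qquad t_{p_w}(s)\ge w_j(1-s/\ell_j). \tag{8}$$

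The Borsuk–Ulam theorem states that every continuous map from the sphere $S^d$ to $\mathbb R^d$ takes the same value at two antipodal points. Radial projection from the center of $Q$ identifies $\partial Q$ with $S^d$. Hence there are $w,w'\in\partial Q$, symmetric about the center, with $U(p_w)=U(p_{w'})$.

After exchanging $w$ and $w'$ if necessary, some $j$ has $w_j=\tau_j$ and $w_j'=\tau_j'$. By (8), Lemma B.1 applies to the $j$th box with $p=p_w$ and $q=p_{w'}$. ∎

**Proof of Corollary 3.4.** Prices are finite, since $\mathcal T=K$ never miscovers. Let $\Theta$ contain, for every $B$ and $\varepsilon$, the requirement with $R=\lfloor8\rho(U;B,\varepsilon)\rfloor+1$. Then $\rho(U;B,\varepsilon)<R/8$ throughout $\Theta$, so Theorem 3.3(ii) gives $L(\Theta)\le d$. Part (i) concludes, because $R\le9\rho(U;B,\varepsilon)$. ∎

**Proof of Corollary 3.5.** For the upper bound, take all requirements with $R=\lceil\varepsilon^{-1/2}\rceil$, so that $40R\le80\varepsilon^{-1/2}$. By (3), the top of any box satisfies $\tau\ge8\varepsilon R\ge8/R\ge8/K$. Its bottom is therefore $\tau/(16R)\le\tau^2/128$. Along a chain of $L$ boxes, $\tau_{j+1}/128\le(\tau_j/128)^2$. It follows that $128^{2^{L-1}}\le16K$, so $L\le\log_2\log K+O(1)$. Apply Theorem 3.3(i).

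For the lower bound, fix an integer $c>512A^2$ and set
$$R_j=\tfrac1{16}(16c)^{2^{j-1}},\qquad\tau_j=\frac c{R_j},\qquad k_j=\prod_{i<j}R_i,\qquad B_j=2k_j,\qquad\varepsilon_j=\frac{\tau_j}{8R_j}.$$
Then $\tau_1=1$ and $\tau_{j+1}=\tau_j/(16R_j)$. If $(16c)^{2^L}\le K$, the pairs $(k_j,\tau_j)$ with $j\le L$ define a chain of boxes of the requirements $(B_j,\varepsilon_j,R_j)$. Moreover, $A\varepsilon_j^{-1/2}=AR_j\sqrt{8/c}<R_j/8$. By Theorem 3.3(ii), the dimension must be at least $L$. ∎

### B.3 Optimal prices

**Proof of Theorem 3.1.** For an integer $R\ge2$, let $\Theta_R$ consist of the triples $(B,\varepsilon,R)$, where $B$ and $\varepsilon$ are fixed or vary as in the part under consideration.

*Upper bounds.* Suppose $\Theta_R$ has a chain of $d+1$ boxes, with parameters $(k_j,\tau_j)$. Then $k_{d+1}\ge R^dk_1$ and $\tau_{d+1}\le R^{-d}$. By (3):

- in case (a), $R^{d+1}\le2K/B$ and $8\varepsilon R^{d+1}\le R^{-d}$;
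- in case (b), $R^{d+1}\le K$ and $8\varepsilon R\le R^{-d}$;
- in case (c), $R^{d+1}\le K$.

In each case $R\le2M$. Thus $R=\lfloor2M\rfloor+1\le3M$ has $L(\Theta_R)\le d$, and Theorem 3.3(i) gives a price of at most $120M$.

*Lower bounds.* Prices are at least 1, so we may assume $M\ge32$. Let $R=\lfloor M/16\rfloor\ge M/32$, and set
$$k_j=k_1R^{j-1},\qquad\tau_j=(16R)^{-(j-1)},\qquad j=1,\dots,d+1.$$
In case (a), take $k_1=\lfloor B\rfloor$. Condition (3) holds because $BR^{d+1}\le K$ and $\varepsilon(16R)^{2d+1}\le1$. In case (b), take $k_1=1$ and use the budget $2k_j$ for the $j$th box. Condition (3) holds because $R^{d+1}\le K$ and $\varepsilon(16R)^{d+1}\le1$.

In both cases the boxes form a chain, and Theorem 3.3(ii) gives a price of at least $R/8\ge M/256$. Case (c) follows from (b) with $\varepsilon=1/K$. ∎

**Proof of Proposition 3.2.** By (2), $N_\lambda$ is nonincreasing in $\lambda$ and $\lambda N_\lambda$ is nondecreasing. Hence
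$$N_\lambda\le\max\{1,\lambda_j/\lambda\}\,N_{\lambda_j}\le\max\{\lambda/\lambda_j,\lambda_j/\lambda\}\,N_\lambda. \tag{9}$$
Also $1\le N_\lambda\le\min\{K,1/\lambda\}$. It follows that $\mathcal T_\lambda\ge\lfloor N_\lambda(P)\rfloor\ge1$. In particular, $\mathcal T_\lambda$ is at least any minimizing $k$ in (2), so $t_P(\mathcal T_\lambda)\le\lambda N_\lambda(P)$.

Take $\lambda=\lambda^*$. Choosing $k=\mathcal T^*$ in (2) gives $\mathbb E[N_\lambda(P)]\le B+\alpha^*/\lambda$. By (5), the miscoverage is at most $2\alpha^*+\varepsilon$, and $\mathbb E[N_\lambda(P)]\le2B$.

If $\lambda B\ge1/r$, then $\mathcal T_\lambda\le1/\lambda\le rB$. Otherwise $\lambda B\in[r^{-2d-1},r^{-1}]$, so $\lambda$ is within a factor $r$ of some $\lambda_j$. Then (9) gives $\mathbb E[\mathcal T_\lambda]\le2rB$. ∎

### B.4 Entropy

**Proof of Theorem 4.1(a).** Let $M$ be the minimum in the statement. We may assume $M\ge32$. Set
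$$R=\lfloor M/16\rfloor,\qquad k=\lfloor B\rfloor\ge2,\qquad\tau=16\varepsilon R\le1/\log_2(2/\varepsilon).$$
These parameters satisfy (3). Let $p=(1-\tau)u_1+\tau u_{Rk}$. In bits, the binary entropy of $\tau$ is at most $\tau\log_2(e/\tau)$, so
$$H(p)\le\tau\log_2\frac{eRk}\tau\le\tau\log_2\frac k\varepsilon\le\tau\,\log_2\Big(\frac2\varepsilon\Big)\log_2k\le\log_2k.$$
By continuity, some $q$ on the segment from $u_1$ to $u_k$ has $H(q)=H(p)$. We have $t_q(k)=t_p(Rk)=0$ and $t_p(s)\ge\tau(1-s/(Rk))$. Lemma B.1 gives a price of at least $R/8\ge M/256$. ∎

**Proof of Theorem 4.1(b).** We may assume $\varepsilon\le1/32$. We may also assume $\phi(0)=0$, since subtracting $\phi(0)$ only translates $U$. Let $D=d+1$ and $\Phi(x)=(x,\phi(x))\in\mathbb R^D$. Define
$$R=\Big\lfloor\frac1{16\varepsilon}\Big\rfloor,\qquad\eta=\frac1{64R},\qquad J=(1+2/\eta)^D+1,\qquad\delta=\frac\eta{D(J+2D+1)}.$$
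For $0\le j\le J$, put $k_j=\lceil1/\delta\rceil R^j$, $x_j=1/(2k_j)\le\delta$ and $v_j=(k_j-1)\Phi(x_j)$. Thus $v_j$ records the mass and the summary of $k_j-1$ labels of probability $x_j$. Set $K_0=3k_J$, which does not depend on $\phi$.

*Step 1: two scales are nearly interchangeable.* Equip the span of $v_1,\dots,v_J$ with the norm
$$\|v\|=\min\Big\{\sum_{l=1}^J|c_l|:\ v=\sum_{l=1}^Jc_lv_l\Big\}.$$
These $J$ vectors lie in its unit ball. By comparison of volumes, that ball contains at most $(1+2/\eta)^D$ points at mutual distances greater than $\eta$. So there are $1\le i<j\le J$ with $v_j-v_i=\sum_lc_lv_l$ and $\sum_l|c_l|\le\eta$. Round each $c_l(k_l-1)$ toward zero to an integer $n_l$. Then
$$v_j-v_i=\sum_ln_l\Phi(x_l)+z,\qquad\sum_l|n_l|x_l\le\eta,\qquad\sum_l|n_l|\le k_J, \tag{10}$$
where $z$ is a combination of $\Phi(x_1),\dots,\Phi(x_J)$ with coefficients in $[-1,1]$.

*Step 2: the rounding error can be represented exactly.* Let $W$ be the span of $\Phi([0,\delta])$, of dimension $D'\le D$. Choose $y_1,\dots,y_{D'}\in[0,\delta]$ to maximize the absolute determinant of $\Phi(y_1),\dots,\Phi(y_{D'})$ in $W$. Use this basis to identify $W$ with $\mathbb R^{D'}$. By Cramer's rule, $\|\Phi(y)\|_\infty\le1$ for all $y\in[0,\delta]$, and hence $\|z\|_\infty\le J$. For $a\in\mathbb R^{D'}$, define
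$$\Psi(a)=\sum_{l=1}^{D'}\Big(\lfloor a_l\rfloor\,\Phi(y_l)+\Phi\big((a_l-\lfloor a_l\rfloor)\,y_l\big)\Big).$$
This map is continuous because $\Phi(0)=0$, and it satisfies $\|\Psi(a)-a\|_\infty\le2D$. The map $a\mapsto z+a-\Psi(a)$ therefore sends the cube $\{\|a\|_\infty\le J+2D\}$ into itself. By Brouwer's fixed point theorem, $z=\Psi(a)$ for some $a$ in this cube.

Thus $z$ is a sum of at most $D(J+2D+1)$ terms $\pm\Phi(y)$ with $y\in[0,\delta]$. Their arguments add up to at most $\eta$.

*Step 3: construction of the pair.* Substitute this expression into (10) and move the negative terms to the left. We obtain lists $F,F'$ of numbers in $[0,\delta]$, with at most $2k_J$ entries and total sum at most $2\eta$, such that
$$v_j+\sum_{y\in F}\Phi(y)=v_i+\sum_{y\in F'}\Phi(y). \tag{11}$$
Let $\sigma\le1/2+2\eta\le3/4$ be the common first coordinate. Form $p$ from $k_j-1$ copies of $x_j$, the list $F$, and one entry $1-\sigma$. Form $q$ from $k_i-1$ copies of $x_i$, the list $F'$, and one entry $1-\sigma$. After padding with zeros and sorting, $p,q\in\Delta$, and (11) gives $U(p)=U(q)$.

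By construction, $t_p(k_j)\le2\eta$ and $t_q(k_{j-1})\le t_q(k_i)\le2\eta$. Since $p$ has at least $k_j$ entries that are at least $x_j$, we also have $t_p(s)\ge\frac12(1-s/k_j)$. Finally, $[k_{j-1},k_j]\times[2\eta,\frac12]$ is a box of $(2k_{j-1},\varepsilon,R)$, because $2\eta=1/(32R)$ and $8\varepsilon R\le1/2$. Lemma B.1 gives a price of at least $R/8\ge1/(256\varepsilon)$. ∎

### B.5 Nearest neighbors

**Proof of Theorem 4.3.** *Upper bound.* The rule $\mathcal T=K$ gives the bound $K/B$. Now let $\mathcal T$ be the rule (4), with $\lambda=\lambda^*$. Draw $\mathcal T^*$ independently of the ranks given $P$, and condition on $P$ and on $\mathcal T^*=k$.

As in (6), $\mathcal T\le k+\hat t(k)/\lambda$. The conditional mean of $\hat t(k)$ is at most $t_P(k)+1/(m+1)$. Averaging and using (5),
$$\mathbb E[\mathcal T]\le2B+\frac B{(m+1)\varepsilon}.$$

If $\mathcal T<Z_0\le k$, then $\mathcal T<K$, so $\mathcal T$ satisfies (4) and
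$$\frac{1+\#\{i\in[m]:Z_i\ge Z_0\}}{m+1}\le\hat t(\mathcal T)\le\lambda k.$$
The left side is a conformal p-value for the exchangeable variables $Z_0,\dots,Z_m$. This event therefore has conditional probability at most $\lambda k$. Adding the event $Z_0>k$ and averaging gives
$$\mathbb P(Z_0>\mathcal T)\le\alpha^*+\lambda B\le2\alpha^*+\varepsilon.$$

*Lower bound.* Let $M=\min\{K/B,1/(m\varepsilon)\}$. We may assume $M\ge32$. Put $k=\lfloor BM/16\rfloor$, so that $B\le BM/32\le k\le K$, and put $\tau=1/(2m)$. Let $P=p:=(1-\tau)u_1+\tau u_k$ with probability $B/(2k)\le1/2$, and let $P=u_1$ otherwise. The sizes $k$ and $1$ cost at most $B/2+1\le B$, so $\alpha^*=0$.

Let $\bar s$ be the mean size that a rule returns when $Z_1=\dots=Z_m=1$. Under $p$, this event has probability at least $(1-\tau)^m\ge1/2$. The miscoverage is therefore at least
$$\frac B{2k}\cdot\frac12\cdot\tau\Big(1-\frac{\bar s}k\Big)_+\ge2\varepsilon\Big(1-\frac{\bar s}k\Big)_+.$$
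So (1) forces $\bar s\ge k/2$. Under $u_1$ all ranks equal 1, and hence $\mathbb E[\mathcal T]\ge\bar s/2\ge k/4\ge BM/128$. ∎
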